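# Multiplicative gain adaptation makes a quasi-critical neuronal network replay its initial condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-organized system is expected to forget how it was started. We ask whether this is true of the fully connected network of stochastic neurons with one-parameter dynamic gains, used by Kinouchi et al. to study stochastic oscillations and dragon kings. The network has uniform weights, no leak, no input and one forced spike after each silence. We find that each neuron carries a conserved phase. For recovery time $\tau\ge3$, put $T=\log(1+\tau)/\log(1+1/\tau)\sim\tau\log\tau$. In a network of $N\ge T/2$ neurons, every neuron fires at rate exactly $1/T$, instead of the mean-field rate $1/\tau$. When $\tau\to\infty$ with $N\gg T$ and $\log N\ll\tau$, all but a vanishing fraction of the spikes in an infinite run are locked to the conserved phases. If the initial gains also have a limiting distribution, the cumulative activity follows one explicit waveform in all but a vanishing fraction of the cycles of length $T$. This waveform determines the whole initial distribution. For fixed rational $\tau\ge3$, we solve the stationary state of the infinite network exactly. We deduce that, for independent identically distributed initial gains, the activity fluctuations can vanish as $N\to\infty$ only if these gains obey Benford's law in base $1+\tau$.

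## 1 Introduction

Adaptive neuronal networks can bring themselves close to an absorbing phase transition, through depressing synapses [1] or dynamic gains [2]. They then hover around the transition, a behaviour known as self-organized quasi-criticality [3].

The simplest gain rule has one parameter, the recovery time $\tau$. Costa, Brochini and Kinouchi [4] introduced it and described its stationary state as reachable from any initial condition. They also observed fluctuations that did not decay with system size, and left their cause undecided. Kinouchi, Brochini, Costa, Campos and Copelli [5] reduced the model to a two-dimensional mean-field map with a weakly stable focus at activity $1/\tau$. They attributed the oscillations to finite-size noise and, supported by simulations of a related automaton, argued that they disappear in the thermodynamic limit. The review [6] retains the picture of a noise-driven focus. For related networks with synaptic depression, a rigorous criterion for local stability is now available [7].

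Here we ask what the network of [4, 5] remembers of its initial gains. We work with the stochastic network itself, without a moment closure. For large $\tau$, over a wide range of sizes, it remembers their entire limiting distribution, which can be read from the population activity at arbitrarily late times.

The conservation law behind this has a known counterpart in cell biology. Cells that grow exponentially and divide into equal halves retain their initial sizes up to powers of two [8], and the corresponding linear equation has periodic asymptotics [9, 10]. There the division rate is a prescribed function of size. In the network, firing is driven by the collective activity, which can die out or erupt in avalanches. Our task is to control this feedback over an infinite run and to find the waveform it selects.

## 2 Network model with multiplicative gains

Neuron $i=1,\dots,N$ has a firing indicator $X_i[t]\in\{0,1\}$ and a gain $\Gamma_i[t]>0$. The activity is $\rho[t]=N^{-1}\sum_iX_i[t]$, and $\mathcal F_t$ is the history up to time $t$. The gains obey

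$$\Gamma_i[t+1]=\Big(1+\frac1\tau-X_i[t]\Big)\Gamma_i[t].\tag{1}$$

If $\rho[t]>0$, the neurons fire independently given $\mathcal F_t$, with

$$\mathbb P(X_i[t+1]=1\mid\mathcal F_t)=(1-X_i[t])\,\frac{\Gamma_i[t]\rho[t]}{1+\Gamma_i[t]\rho[t]}.\tag{2}$$

If $\rho[t]=0$, one uniformly chosen neuron is *forced* to fire at time $t+1$.

This is the model of [4, 5], with the common synaptic weight absorbed into the gains. Using $\Gamma_i[t+1]$ in (2) would only rescale them by $1+1/\tau$. We assume $\tau\ge3$ throughout. The initial gains $g_i=\Gamma_i[0]$ and initial spikes are arbitrary; if they are random, we condition on them. Proofs are in the Supplementary Information.

### 2.1 Conserved phases and the exact firing rate

Put

$$a=\log(1+1/\tau),\qquad b=\log(1+\tau),\qquad T=b/a>3.$$

Let $n_i[t]$ count the spikes of neuron $i$ at times $s<t$. Equation (1) gives

$$y_i[t]:=\log\Gamma_i[t]=\log g_i+at-b\,n_i[t].\tag{3}$$

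Hence each neuron has a conserved phase:

$$\frac tT-\frac{y_i[t]}b\equiv\theta_i:=-\frac{\log g_i}{b}\pmod1.\tag{4}$$

We write $h_j=N^{-1}\sum_ie^{2\pi\mathrm ij\theta_i}$, $j\in\mathbb Z$, for the Fourier coefficients of the phases.

**Theorem 1.** *If $N\ge T/2$, then almost surely $n_i[t]/t\to1/T$ for every neuron. If $N<T/2$, the geometric mean of the gains tends to zero exponentially fast.*

For $\tau=500$ we have $T\approx3111$. The mean activity is then $3.2\times10^{-4}$, about six times smaller than $1/\tau$.

### 2.2 Spikes lock to the conserved phases

Conservation alone does not produce a rhythm, because a neuron could fire at widely varying gains. We exclude this in the regime

$$\tau\to\infty,\qquad N=N(\tau),\qquad \frac NT\to\infty,\qquad\frac{\log N}{\tau}\to0.\tag{5}$$

In all our results, time tends to infinity first, at fixed $N$ and $\tau$.

**Theorem 2.** *Assume (5) and fix $\varepsilon>0$. For all large $\tau$ and every initial condition, almost surely the upper long-run fraction of spikes $(i,t)$ with*

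$$\operatorname{dist}(t/T-\theta_i,\mathbb Z)>\varepsilon$$

*is at most $\varepsilon$. Consequently, for each fixed $j$, almost surely*

$$\limsup_{t\to\infty}\Big|\frac Tt\sum_{s<t}\rho[s]\,e^{2\pi\mathrm ijs/T}-h_j\Big|\le o(1),\tag{6}$$

*where the $o(1)$ is deterministic and uniform in the initial condition.*

Thus, when $h_j$ stays away from zero, a finite noisy network has a sharp spectral line at frequency $j/T$, with no phase diffusion.

The condition $N/T\to\infty$ is needed. Any two consecutive steps contain a spike. So if $T/2\le N=O(T)$, a fixed fraction of the spikes is spread around the cycle, even when all the $\theta_i$ agree.

### 2.3 Criticality converts the initial gains into a waveform

Suppose the empirical distribution of the $g_i$ converges weakly, as $\tau\to\infty$, to a probability measure $\nu$ on $(0,\infty)$. Most phases then tend to zero, so the spikes gather near the times $kT$. We now resolve these episodes on the time scale $1/a\sim\tau$.

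Let $t_k=\lceil(k-\frac12)T\rceil$, and call $I_k=[t_k,t_{k+1})$ the $k$th *cycle*, $k\ge1$. Its cumulative activity is

$$C_k(u)=\sum_{t\in I_k:\ a(t-kT)\le u}\rho[t],\qquad u\in\mathbb R.$$

Let $L(\sigma)=\int e^{-g\sigma}\,\nu(dg)$, allowing $|L'(0)|=\infty$, and define

$$\sigma(u)=\inf\{\sigma\ge0:\ e^u|L'(\sigma)|\le1\},\qquad F_\nu(u)=1-L(\sigma(u)).\tag{7}$$

Since $|L'|$ decreases continuously and strictly to zero, $F_\nu$ is a continuous distribution function.

**Theorem 3.** *Assume (5) and weak convergence of the initial gains to $\nu$. Fix $\varepsilon>0$. For all large $\tau$, almost surely*

$$\sup_u|C_k(u)-F_\nu(u)|\le\varepsilon$$

*for all $k$ outside a set of upper density at most $\varepsilon$. The waveform determines $\nu$, through*

$$L\Big(\int_{-\infty}^ue^v\,dF_\nu(v)\Big)=1-F_\nu(u).\tag{8}$$

Formula (7) has a simple interpretation. After an accumulated input $\sigma$, a fraction $L(\sigma)$ of the neurons has yet to fire in the cycle. These neurons have branching ratio $e^u|L'(\sigma)|$. The avalanches use them up just fast enough to keep that ratio at one. Each spike divides a gain by the same factor, so the distribution $\nu$ is rebuilt for the next cycle.

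For example, equal gains $g_i=1$ give $F_\nu(u)=1-e^{-u}$ for $u\ge0$. Gamma-distributed gains with mean one and shape $\alpha$ give

$$F_\nu(u)=1-e^{-\alpha u/(\alpha+1)},\qquad u\ge0.$$

The two-dimensional map cannot distinguish these networks, since they all start with mean gain one.

## 3 Large networks at fixed recovery time

We now fix $\tau$ and assume that $T$ is irrational. This covers every rational $\tau\ge3$. Indeed, if $\tau=p/q$ in lowest terms and $T=m/n$, then $p^m=q^n(p+q)^{m-n}$ with $m>n$. This is impossible because $p+q>1$ is coprime to $p$.

### 3.1 The exact stationary state

In the infinite network, a representative neuron obeys (1) and (2) with $\rho[t]=\mathbb P(X[t]=1)$. Put $c=b-2a>0$ and

$$B(w)=\frac{\pi}{\sin\pi w}\prod_{n=0}^\infty\big(1-e^{-c(w+n)}\big)\big(1-e^{-a(1-w+n)}\big).\tag{9}$$

The singularities at the integers are removable, and $B(1)\neq0$.

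**Theorem 4.** *If $T$ is irrational, the infinite network has exactly one stationary law $Q$ on $(0,\infty)\times\{0,1\}$. Its activity is $1/T$. With $z=\Gamma/T$ and $A(w)=B(w)/(TB(1))$, for all complex $w$,*

$$\mathbb E_Q[Xz^w]=e^{aw}A(w+1),\qquad\mathbb E_Q[(1-X)z^w]=A(w)+A(w+1).\tag{10}$$

*In particular,*

$$\mathbb E_Q[\Gamma]=\frac{\tau(\tau+1)}{\tau^2-\tau-1}.\tag{11}$$

The mean gain (11) differs from the value $1/(1-2/\tau)$ of [5] by only $O(\tau^{-2})$, although the activities differ by a factor $T/\tau\sim\log\tau$. The map of [5] replaces $\mathbb E[\Gamma X]$ by $\mathbb E[\Gamma]\,\mathbb E[X]$. Under $Q$, however, equation (1) gives $\mathbb E[\Gamma X]=\mathbb E[\Gamma]/\tau$. A firing neuron therefore has, on average, $T/\tau$ times the mean gain.

### 3.2 Fluctuations that do not decay with system size

**Theorem 5.** *Fix $\tau\ge3$ with $T$ irrational, an integer $j\ne0$ and $\varepsilon>0$. There is $\kappa>0$ such that, for every $N\ge T/2$ and every initial condition with $|h_j|\ge\varepsilon$, almost surely*

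$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\Big|\rho[s]-\frac1T\Big|\ge\kappa.$$

A random gain $g$ obeys *Benford's law in base $1+\tau$* if $\log_{1+\tau}g$ is uniform modulo one. If the initial gains are sampled independently from any other distribution, some $h_j$ with $j\ne0$ has a nonzero limit. The standard deviation of the activity time series then stays bounded away from zero as $N\to\infty$.

This applies to the uniformly distributed initial gains used in [4]. For them $|h_1|\to(1+4\pi^2/b^2)^{-1/2}$, which is about $0.70$ at $\tau=500$.

## 4 Discussion and Conclusion

The focus found in [5] has a period of order $\sqrt\tau$. The network has a second period, $T\sim\tau\log\tau$, which the two-dimensional map does not contain. In regime (5), the waveform on this slow cycle is an invertible transform of the limiting initial gain distribution. At fixed $\tau$, Theorem 5 shows that stability of the focus does not imply that fluctuations vanish in large networks. This is consistent with the observations in [4]. It does not conflict with the size dependence simulated in [5], which concerns a different model.

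The memory relies on an exactly multiplicative rule with a common $\tau$. We make no claim about rules that relax towards a baseline, as in [1, 2]. Theorem 3 describes the envelope of the avalanches, not their individual sizes, and it gives no rate of convergence. We do not know whether the upper bound on $N$ in (5) can be removed, or whether Benford initial gains suffice for the fluctuations to vanish.

The results suggest a direct numerical test: fold a long activity record modulo $T$ and compare it with (7).

## Methods

All results are analytic; no simulations were performed. We use Sellke's threshold construction for epidemics [11]. Describing the depletion of a heterogeneous population by a Laplace transform is standard in epidemic theory [12, 13]. Mellin transforms and infinite products have been used for other processes with multiplicative jumps [14].

We repeatedly use the strong law for bounded martingale differences:

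**(M)** If the $\xi_t$ are uniformly bounded and $\xi_t$ is $\mathcal F_{t+1}$-measurable, then the averages of $\xi_t-\mathbb E[\xi_t\mid\mathcal F_t]$ tend to zero almost surely.

## Supplementary Information

### Firing rate: proof of Theorem 1

The activity is never zero twice in a row, so $\sum_{s<t}\rho[s]\ge\lfloor t/2\rfloor/N$. Averaging (3) over neurons proves the assertion for $N<T/2$.

Let $N\ge T/2$. By (3), it suffices to show that $y_i[t]/t\to0$. By Borel–Cantelli, almost surely the following hold for all large $t$:

- If $\Gamma_i[t]\ge t^2$, $X_i[t]=0$ and $\rho[t]>0$, then $X_i[t+1]=1$. The failure probability is at most $N/t^2$.
- A spike at time $t$ with $\Gamma_i[t]\le t^{-2}$ is forced. The failure probability is at most $t^{-2}$.

Consider a late run of times on which $\Gamma_i[t]\ge t^2$. If $X_i[t]=X_i[t+1]=0$, then $\rho[t]=0$, so $\rho[t+1]>0$ and $X_i[t+2]=1$. Thus any three consecutive times in the run contain a spike of $i$. Since $3a<b$, we get $y_i[t]\le2\log t+O(1)$.

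By (M), neuron $i$ has at most $(t-s)/(2N)+o(t)$ forced spikes in $[s,t)$, uniformly in $s\le t$. Suppose $\Gamma_i[t]\le t^{-2}$, and let $s$ begin the current run of late times with this property. Then $y_i[s]\ge-2\log t-O(1)$, and

$$y_i[t]\ge y_i[s]+\Big(a-\frac b{2N}\Big)(t-s)-o(t)\ge-o(t).\qquad\blacksquare$$

### Phase locking: proof of Theorem 2

In this section and the next we assume (5), and $o(1)$ refers to $\tau\to\infty$. Put $R_k=\sum_{t\in I_k}\rho[t]$. By Theorem 1, the Cesàro mean of $R_k$ is almost surely $1$.

Call a sequence of events $(\mathcal A_k)$ *rare* if, almost surely, the upper density of the $k$ for which $\mathcal A_k$ occurs is at most a deterministic $o(1)$. It suffices that $\mathcal A_k\in\mathcal F_{t_{k+1}}$ and that $\mathbb P(\mathcal A_k\mid\mathcal F_{t_{k-1}})\le o(1)$ uniformly. To see this, apply (M) separately to even and odd $k$.

All bounds in this section are uniform in the initial condition.

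**Lemma 1.** *Fix $M\ge1$ and $0<\delta\le1/3$, and put $m_M[t]=N^{-1}\sum_i\min(\Gamma_i[t],M)$. The events $\{\max_{t\in I_k}m_M[t]>1+3\delta\}$ are rare.*

*Proof.* Set

$$\eta=\frac\delta{8M},\qquad d=\frac8\delta,\qquad\lambda=\frac{d+1}{d+1+\delta/4}<1.$$

Call a time $t$ *growing* if $m_M[t]\ge1+\delta$ and $\rho[t]\le\eta$. Write $Z=N\rho[t]$, $Z'=N\rho[t+1]$ and $\bar Z=\mathbb E[Z'\mid\mathcal F_t]$. At a growing time with $Z\ge1$,

$$\bar Z\ge Z\,\frac{m_M[t]-M\rho[t]}{1+M\rho[t]}\ge(1+\delta/2)Z.$$

The conditional variance of $Z'$ is at most $\bar Z$. Taking expectations in the identity

$$\frac1{d+Z'}=\frac1{d+\bar Z}-\frac{Z'-\bar Z}{(d+\bar Z)^2}+\frac{(Z'-\bar Z)^2}{(d+\bar Z)^2(d+Z')}$$

therefore gives

$$\mathbb E\Big[\frac1{d+Z'}\,\Big|\,\mathcal F_t\Big]\le\frac1{d+\bar Z}+\frac{\bar Z}{d(d+\bar Z)^2}\le\frac1{d+(1-1/d)\bar Z}\le\frac1{d+(1+\delta/4)Z}\le\frac\lambda{d+Z}.$$

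The final bound also holds when $Z=0$, since then $Z'=1$. At any time whatever, $1/(d+Z')\le2N/(d+Z)$. Hence, starting from any time $s$, the process

$$(d+N\rho[t])^{-1}\,\lambda^{-J_t}\,(2N)^{-(t-s-J_t)}$$

is a supermartingale, where $J_t$ counts the growing times in $[s,t)$.

Fix $R$ and let $\ell=\lfloor\delta\tau\rfloor$. Suppose that $m_M[t]>1+3\delta$ for some $t\in I_k$, and that $R_{k-1}+R_k\le R$. Since $m_M$ grows by a factor of at most $e^a\le e^{1/\tau}$ per step,

$$m_M\ge(1+3\delta)e^{-\delta}\ge1+\delta\quad\text{on }[t-\ell,t).$$

At most $R/\eta$ of these times have $\rho>\eta$, and the rest are growing. By Markov's inequality and a union bound over $t$, the conditional probability of this event given $\mathcal F_{t_{k-1}}$ is at most

$$(T+1)(2N)^{1+R/\eta}\lambda^{\ell-R/\eta}.$$

This tends to zero because $\log N=o(\tau)$. The cycles with $R_{k-1}+R_k>R$ have upper density at most $2/R$, and $R$ is arbitrary. ∎

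For a quantity $f_i[s]$, write $\langle f\rangle=\limsup_{t\to\infty}(Nt)^{-1}\sum_i\sum_{s<t}f_i[s]$.

**Lemma 2.** *For fixed $0<\varepsilon<1$, each of the following is almost surely at most a deterministic $o(1)$:*

- (a) $\langle\mathbf 1\{y>\varepsilon b\}\rangle$;
- (b) $T\langle X\mathbf 1\{y>\varepsilon b\}\rangle$;
- (c) $T\langle X\mathbf 1\{y<-\varepsilon b\}\rangle$;
- (d) $\langle\mathbf 1\{y<-(1+\varepsilon)b\}\rangle$.

*Proof.* Take $\tau$ so large that $a<\varepsilon b/4$.

(a) Fix $M$. Once $e^{\varepsilon b}\ge M$, the fraction of neurons with $y>\varepsilon b$ is at most $m_M/M$. By Lemma 1, this is at most $2/M$ outside rare cycles, and $M$ is arbitrary.

(b) The nonnegative quantity $(y-\varepsilon b/2)^+$ rises by at most $a$ per step, and only when $y>\varepsilon b/4$. It falls by at least $\varepsilon b/2$ at each spike with $y>\varepsilon b$. Hence

$$\frac{\varepsilon b}2\langle X\mathbf 1\{y>\varepsilon b\}\rangle\le a\langle\mathbf 1\{y>\varepsilon b/4\}\rangle,$$

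and (a) applies.

(c) Given $\mathcal F_{t-1}$, a neuron fires at time $t$ with $y<-\varepsilon b$ with probability at most $e^{-\varepsilon b}\rho[t-1]+1/N$. By (M) and Theorem 1, quantity (c) is at most $e^{-\varepsilon b}+T/N$.

(d) The one-step increment of the nonnegative quantity $(-(1+\varepsilon/2)b-y)^+$ is at most

$$-a\,\mathbf 1\{y<-(1+\varepsilon)b\}+b\,X\mathbf 1\{y<-\varepsilon b/2\}.$$

Average this bound and apply (c). ∎

By (4), $\operatorname{dist}(t/T-\theta_i,\mathbb Z)\le|y_i[t]|/b$. Parts (b) and (c) therefore give the first assertion of Theorem 2. Equation (6) follows because every neuron has rate $1/T$. ∎

### The waveform: proof of Theorem 3

Call a nonnegative quantity attached to cycle $k$ *negligible* if, for every $\varepsilon>0$, the event that it exceeds $\varepsilon$ is rare.

**Step 1. Almost every neuron fires once per cycle.** Call neuron $i$ *punctual at $k$* if $n_i[t_k]=n_i[t_k+1]=k$. Let $p_k$ be the fraction of neurons that are not punctual at $k$.

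All but $o(N)$ neurons have $|\log g_i|\le b/8$. If such a neuron is not punctual, then for large $\tau$ equation (3) leaves two possibilities:

- If $n_i[t_k]\le k-1$, then $y_i[t_k]\ge3b/8$. So $y_i>b/8$ during the preceding $\lfloor T/5\rfloor$ steps.
- If $n_i[t_k+1]\ge k+1$, then $y_i[t_k+1]\le-11b/8+2a$. So $y_i<-9b/8$ during the following $\lfloor T/5\rfloor$ steps.

These windows are disjoint for different $k$. By Lemma 2(a) and (d), the upper Cesàro mean of $p_k$ is $o(1)$.

A neuron punctual at both $k$ and $k+1$ fires exactly once in $I_k$. Hence $R_k-1+p_k+p_{k+1}$ is nonnegative, and its upper Cesàro mean is $o(1)$. By Markov's inequality, $p_k$, $p_{k+1}$ and $|R_k-1|$ are negligible.

**Step 2. Two laws of large numbers.** Within cycle $k$, put $u_t=a(t-kT)$. Let $Y_i[t]$ be the indicator that $i$ is punctual at $k$ and has not fired in $[t_k,t]$. When $Y_i[t]=1$ we have $\Gamma_i[t]=g_ie^{u_t}$.

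Following [11], draw independent unit exponential variables $E_i$, afresh for each cycle, and set

$$\Lambda_t(g)=\sum_{s=t_k}^{t-1}\log\big(1+ge^{u_s}\rho[s]\big).$$

Let a neuron with $Y_i[t]=1$ fire unforced at time $t+1$ exactly when $E_i\le\Lambda_{t+1}(g_i)$. Generate all other spikes with independent randomness. By the lack of memory of the exponential law, this reproduces (2). Apart from at most $Np_k+T+1$ unpunctual or forced neurons,

$$Y_i[t]=\mathbf 1\{E_i>\Lambda_t(g_i)\}\qquad(t\in I_k).\tag{12}$$

Consider the bounded-Lipschitz distance between the empirical law of the pairs $(g_i,E_i)$ and $\nu\otimes\mathrm{Exp}(1)$. It is independent and identically distributed over cycles, and it tends to zero in probability. It is therefore negligible.

Let $G$ range over a fixed sequence that tends to infinity and avoids the atoms of $\nu$. Define

$$\rho^G[t+1]=\frac1N\sum_{g_i\le G}Y_i[t]X_i[t+1],\qquad r^G[t]=\frac{e^{u_t}}N\sum_{g_i\le G}g_iY_i[t].$$

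The conditional mean of $\rho^G[t+1]$ is at most $r^G[t]\rho[t]+1/N$. Its conditional variance is at most $1/N$ times that mean. The sum of $\rho^G$ over the cycle is at most one. By Doob's inequality, the largest absolute partial sum of

$$\rho^G[t+1]-\mathbb E\big[\rho^G[t+1]\mid\mathcal F_t\big],\qquad t\in I_k,$$

has second moment at most $4/N$, given $\mathcal F_{t_k}$. So it too is negligible.

**Step 3. Reduction to a deterministic sequence.** Suppose that, for some $\varepsilon>0$, the events $\{\sup_u|C_k(u)-F_\nu(u)|>\varepsilon\}$ are not rare.

We have countably many negligible quantities: those of Steps 1 and 2, and $(\max_{I_k}m_M-1)^+$ for integer $M$. Finite unions of rare events are rare. A diagonal argument thus gives a sequence $\tau\to\infty$, with one realization and one cycle for each $\tau$, along which all these quantities tend to zero while

$$\sup_u|C_k(u)-F_\nu(u)|>\varepsilon.\tag{13}$$

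We work along this sequence. By Step 1, uniformly for $t\in I_k$,

$$\sum_{s=t_k}^t\rho[s]=1-\frac1N\sum_iY_i[t]+o(1).\tag{14}$$

Also by Step 1, the spikes in $I_k$ not counted by $\rho^G$ have total mass at most $\beta_G+o(1)$, where $\beta_G=\nu([G,\infty))$. Step 2 and $T/N\to0$ now give, uniformly for $t'<t$ in $I_k$,

$$\sum_{s=t'+1}^t\rho[s]\le\sum_{s=t'}^{t-1}r^G[s]\rho[s]+\beta_G+o(1).\tag{15}$$

**Step 4. No single time step has macroscopic activity.** Fix $u\in\mathbb R$. Taking an integer $M\ge Ge^u$, we have

$$r^G[t]\le m_M[t]\le1+o(1)\qquad\text{uniformly for }u_t\le u.\tag{16}$$

Apply (15) to a single step and then let $G\to\infty$. This gives $\rho[t+1]\le\rho[t]+o(1)$, uniformly for $u_t\le u$. Moreover $\rho[t_k]\le p_k\to0$.

To reach a fixed level $\gamma>0$, the activity would therefore have to spend an unbounded number of steps above $\gamma/2$. This contradicts $R_k\to1$. Hence

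$$\max_{t\in I_k:\ u_t\le u}\rho[t]\to0.\tag{17}$$

Put $S_t=\sum_{s=t_k}^te^{u_s}\rho[s]$, which is bounded for $u_t\le u$. By (17), $\Lambda_t(g)-gS_t\to0$ uniformly for such $t$ and bounded $g$.

Now use (12) and the convergence of the empirical law of $(g_i,E_i)$. Each line $E=g\sigma$ has limiting measure zero. So whenever $u_t\le u$ and $S_t\to\sigma$,

$$\frac1N\sum_iY_i[t]\to L(\sigma),\qquad\frac1N\sum_{g_i\le G}g_iY_i[t]\to\int_{(0,G]}ge^{-g\sigma}\,\nu(dg).\tag{18}$$

**Step 5. Identification of the limit.** Let $t$ be the last time with $u_t\le u$, and pass to any subsequence on which $S_t\to\sigma_0$. Equations (16) and (18), with $G\to\infty$, give $e^u|L'(\sigma_0)|\le1$. Thus $\sigma_0\ge\sigma(u)$.

Suppose $\sigma_0>\sigma(u)$, and choose $\sigma_1$ strictly between them. Then $q=e^u|L'(\sigma_1)|<1$. Let $t'$ be the first time with $S_{t'}\ge\sigma_1$. By (17), $S_{t'}\to\sigma_1$. Since the $Y_i$ are nonincreasing, (18) gives $r^G[s]\le q+o(1)$ for $t'\le s\le t$.

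Put $D=\sum_{s=t'+1}^t\rho[s]$. Inequality (15) becomes

$$D\le q\,(D+\rho[t'])+\beta_G+o(1).$$

Using (17) and letting $G\to\infty$, we get $D\to0$. But $e^uD\ge S_t-S_{t'}\to\sigma_0-\sigma_1>0$, a contradiction.

Therefore $S_t\to\sigma(u)$. By (14) and (18), $C_k(u)\to F_\nu(u)$ for every $u$. The convergence is uniform because $C_k$ is monotone, $R_k\to1$, and $F_\nu$ is a continuous distribution function. This contradicts (13) and proves the first assertion.

**Step 6. Inversion.** The function $\sigma(u)$ is continuous, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. Where it is positive, (7) gives

$$dF_\nu=|L'(\sigma)|\,d\sigma=e^{-u}\,d\sigma.$$

Thus $\sigma(u)=\int_{-\infty}^ue^v\,dF_\nu(v)$, which proves (8). That equation determines $L$ on $(0,\infty)$, and hence determines $\nu$. ∎

### The stationary state: proof of Theorem 4

A stationary state must have $\rho>0$, since otherwise the gain increases at every step. For constant $\rho>0$, the pair $(z,X)$ with $z=\Gamma\rho$ is a Markov chain whose kernel does not depend on $\rho$. We show that this chain has exactly one invariant law, and that its firing probability is $1/T$. Self-consistency then holds exactly when $\rho=1/T$.

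**Functional equation.** Given an invariant law, define

$$\mu(dz)=\frac{\mathbb P(z\in dz,\ X=0)}{1+z},\qquad A(w)=\int z^w\,\mu(dz).$$

The part of the law on $\{X=1\}$ is the image of $z\,\mu(dz)$ under $z\mapsto e^az$. This gives the form (10) and shows that $\mu$ determines the law. Invariance on $\{X=0\}$ reads, for bounded $f$,

$$\int\big[f(e^az)-f(z)\big]\,\mu(dz)=\int z\big[f(z)-f(e^{-c}z)\big]\,\mu(dz).$$

For real $w\ne0$, take $f(z)=\min(z^w,M)$ and let $M\to\infty$. Both integrands have the sign of $w$, and their absolute values increase with $M$. Monotone convergence gives

$$(e^{aw}-1)A(w)=(1-e^{-cw})A(w+1),\tag{19}$$

with infinite values allowed at first. Since $A\le1$ on $[0,1]$, equation (19) shows that $A$ is finite on the whole real line. So $A$ is entire, and (19) holds for all complex $w$.

**Uniqueness.** The function $B$ in (9) is entire and also satisfies (19). Its zeros are simple. They are the points

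$$-n+\frac{2\pi\mathrm im}c\quad\text{and}\quad1+n+\frac{2\pi\mathrm im}a,\qquad n\ge0,\ m\in\mathbb Z\setminus\{0\}.\tag{20}$$

The ratio $c/a=T-2$ is irrational. Evaluating (19) at $w=2\pi\mathrm im/c$ and at $w=2\pi\mathrm im/a$ therefore shows that $A$ vanishes at the points (20) with $n=0$. Iterating (19) gives the same for every $n$. Hence $A/B$ is entire and has period one.

Choose real $v$ such that both $av$ and $cv$ are at distance at least $1$ from $2\pi\mathbb Z$. Each condition excludes a set of density $1/\pi$, so such $v$ can be arbitrarily large, with either sign. Consider $w=x+\mathrm iv$ with $0\le x\le1$.

The two factors with $n=0$ in (9) have modulus at least $\sin1$. The remaining product has modulus at least $\prod_{n\ge1}(1-e^{-cn})(1-e^{-an})>0$. Also $|A(w)|\le1$. So $|A/B|\le Ce^{\pi|v|}$ on this segment, with $C$ independent of $v$.

The Fourier coefficient

$$\int_0^1(A/B)(x+\mathrm iv)\,e^{-2\pi\mathrm il(x+\mathrm iv)}\,dx$$

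does not depend on $v$, and its modulus is at most $Ce^{\pi|v|+2\pi lv}$. It therefore vanishes for every integer $l\ne0$, and $A/B$ is constant.

The total mass is $A(0)+2A(1)=1$. Differentiating (19) at zero gives $aA(0)=cA(1)$. Thus the firing probability is $A(1)=a/b=1/T$, and $A=B/(TB(1))$. The Mellin transform $A$ determines $\mu$, which proves uniqueness. Finally, (10) and (19) at $w=1$ give

$$\mathbb E_Q[\Gamma]=1+\frac{e^{2a}-1}{1-e^{-c}},$$

which is (11).

**Existence.** Use coordinates $(y,x)=(\log\Gamma,X)$, and let $K$ be the kernel with input $\rho=1/T$. It extends to a Feller kernel on the compact space $\Omega=[-\infty,\infty]\times\{0,1\}$. At $y=+\infty$ the variable $x$ alternates. At $y=-\infty$ it becomes zero.

**Lemma 3.** *Consider a sequence of paths satisfying $y[s+1]=y[s]+a-bx[s]$. Let $Q_n$ be the empirical law of the $n$th path over $0\le s<\ell_n$. Suppose that $(y[\ell_n]-y[0])/\ell_n\to0$, and that $Q_n(Kf-f)\to0$ for all $f$ in a dense subset of $C(\Omega)$. Then every limit point of $Q_n$ is $K$-invariant and has no mass at $y=\pm\infty$.*

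*Proof.* Let $Q'$ be a limit point. It is invariant by the Feller property. For real $H$, the function

$$(y+a-bx-H)^+-(y-H)^+$$

extends continuously to $\Omega$ and is bounded by $b$. Its $Q_n$-average telescopes and tends to zero, so its $Q'$-integral is zero. Letting $H\to\infty$ gives $\int_{\{y=+\infty\}}(a-bx)\,dQ'=0$. Negative parts give the same identity at $y=-\infty$.

By invariance, these two integrals equal $(a-b/2)\,Q'(y=+\infty)$ and $a\,Q'(y=-\infty)$. Both masses therefore vanish. ∎

For the chain with kernel $K$, the proof of Theorem 1, without forced spikes, gives $y[t]/t\to0$ almost surely. Statement (M), applied to a countable dense set of functions, supplies the other hypothesis of Lemma 3. So an invariant law exists. ∎

### Persistent fluctuations: proof of Theorem 5

Suppose the theorem fails. Then for every $n$ there is a network with $N\ge T/2$ and $|h_j|\ge\varepsilon$ in which the lower limit is less than $1/n$ with positive probability.

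Fix a countable dense subset of $C(\Omega)$. By Theorem 1 and (M), we can choose a realization of the $n$th network and a time $\ell_n\ge n$ with these properties:

- The average of $|\rho[s]-1/T|$ over $s<\ell_n$ is less than $1/n$.
- Every neuron satisfies $|y_i[\ell_n]-y_i[0]|\le\ell_n/n$.
- For every neuron and each of the first $n$ test functions $f$, the average in (M) for $\xi_s=f(y_i[s+1],X_i[s+1])$, over $s<\ell_n$, has modulus at most $1/n$.

A neuron's conditional firing probability differs from that under $K$ by at most $T|\rho-1/T|$. For $\rho>0$ this follows from

$$\Big|\frac{\Gamma\rho}{1+\Gamma\rho}-\frac{\Gamma/T}{1+\Gamma/T}\Big|\le\frac{\Gamma\,|\rho-1/T|}{1+\Gamma/T}.$$

For $\rho=0$ the bound equals one, so it also covers forced spikes.

Let $Q_{n,i}$ be the empirical law of neuron $i$ over $s<\ell_n$. For each of the first $n$ test functions, we obtain

$$|Q_{n,i}(Kf-f)|\le\frac{1+2(T+1)\|f\|_\infty}n.$$

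By Lemma 3 and the uniqueness proved above, $Q_{n,i_n}\to Q$ for every choice of neurons $i_n$.

Put $\omega=2\pi j/b$. The function $xe^{\mathrm i\omega y}$ is bounded, and it is continuous outside the $Q$-null set $\{y=\pm\infty\}$. Hence, uniformly in $i$,

$$Q_{n,i}(xe^{\mathrm i\omega y})\to\chi_j:=(e^aT)^{\mathrm i\omega}A(1+\mathrm i\omega).$$

By (20), $\chi_j=0$ would require $j=mT$ for a nonzero integer $m$. Since $T$ is irrational, $\chi_j\ne0$.

The conservation law (4) now gives

$$\frac1{\ell_n}\sum_{s<\ell_n}\rho[s]\,e^{2\pi\mathrm ijs/T}=\frac1N\sum_ie^{2\pi\mathrm ij\theta_i}\,Q_{n,i}(xe^{\mathrm i\omega y})=h_j\chi_j+o(1).$$

The left side tends to zero, because $\rho$ is within $1/n$ of a constant on average and $j/T\notin\mathbb Z$. The right side has modulus at least $\varepsilon|\chi_j|-o(1)$. This contradiction proves the theorem. ∎
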